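\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Watermark}{\mathsf{Watermark}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Entropy Does a Robust Watermark Need?\\
\large A Tight Bound for One-Bit Choices and Passage-by-Passage Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark for a large language model can only be placed in the choices that the model leaves open. Mazor, Morgan and Pass recently showed that one-bit choices suffice against several specific attacks, provided that they occur at a constant fraction of the tokens. We determine how many one-bit choices are needed against an \emph{arbitrary} class of adversarial attacks that rewrite the text passage by passage. The detector knows the key and the passage boundaries, but not the prompt.

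The answer depends on one geometric parameter. It is the largest margin $\gamma$ with which a fixed feature map linearly separates the rewritings of any two passages that the model may be choosing between. We prove:
\begin{itemize}
\item For false-positive rate $\alpha$, in the worst case over prompts, $\Theta(\gamma^{-2}\log(1/\alpha))$ one-bit choices are necessary and sufficient, with universal constants. The lower bound covers unbounded watermarkers that see all future choices. The upper bound is information-theoretic and distortion-free.
\item If a constant margin is realized efficiently, then pseudorandom codes (for instance from subexponential LPN) give an undetectable scheme whose entropy requirement does not depend on the length of the passages.
\item When the attack is bounded in a metric, every robust watermark yields a locality-sensitive hash for that metric, at a radius that is smaller by a factor proportional to the entropy spent per bit of evidence.
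\end{itemize}
\end{abstract}

\section{Introduction}

A watermarking scheme changes how a large language model (LLM) samples its output, so that the holder of a secret key can later recognize the text. Unrelated text should almost never be flagged, the quality of the output should not suffer, and the watermark should survive rewriting. These goals conflict when the model has only one thing to say. Every scheme therefore comes with an entropy requirement.

\paragraph{Watermarking at low entropy.}
Christ, Gunn and Zamir \cite{CGZ24} introduced \emph{undetectable} watermarks, whose outputs cannot be efficiently told apart from those of the original model. Their scheme works at sub-constant entropy rates, but needs a long substring to remain intact. The pseudorandom codes (PRCs) of Christ and Gunn \cite{CG24} added robustness to a constant rate of errors. Golowich and Moitra \cite{GM24} and Christ et al.\ \cite{CGG25} extended this to adversarial edits.

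Mazor, Morgan and Pass \cite{MMP26} asked what remains possible when the vocabulary is large and each choice carries about one bit. Their scheme draws two candidate tokens and lets a bit of a PRC codeword select one. When a constant fraction of the tokens have one bit of empirical entropy, it withstands random substitutions. Under further assumptions it withstands random deletions or a small fraction of edits.

Each of these results gives a sufficient condition for one kind of attack. They do not say what property of an attack makes it survivable. Nor do they say whether a different design, such as one that plans the whole response before writing it, could manage with far less entropy. This leads to our question:

\begin{quote}
\emph{Given a class of attacks, how many one-bit choices does the best possible watermark need in order to survive it?}
\end{quote}

\paragraph{Highlights of our results.}
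We answer this question up to a universal constant factor for every class of adversarial attacks that acts on the text passage by passage. The answer is the value of a semidefinite program. It is attained by selecting between two sampled passages with a suitable hash. So the two-sample design of \cite{MMP26}, with the right hash, is optimal against all such attacks.

\subsection{Results}

Divide a response into $n$ \emph{passages}, which may be single tokens or whole pages. An attack class assigns to each passage $x$ the set $A(x)$ of its permitted rewritings. We also specify which pairs of passages count as a real choice, and call these pairs \emph{forks}. In \cite{MMP26} a fork is any pair of distinct tokens. For a paraphrasing attack it would be a pair of passages with different meanings. Both the sets $A(x)$ and the forks are arbitrary.

The \emph{margin} $\gamma$ is the largest number with the following property. There is one map $\psi$ into the unit ball of a Hilbert space such that, for every fork $(x,x')$, a hyperplane through the origin separates $\psi(A(x))$ from $\psi(A(x'))$ with margin $\gamma$.

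\begin{theorem*}[Informal; see Theorem~\ref{thm:main}]
In the worst case over prompts, the number of forks needed to survive every attack in the class, with false-positive rate $\alpha\le1/8$, is $\Theta(\gamma^{-2}\log(1/\alpha))$. The constants do not depend on the attack class, the vocabulary or the passage length.
\end{theorem*}

The lower bound assumes neither efficiency nor undetectability. The watermarker only has to output something that the model could have written. The upper bound applies to every model, and preserves the distribution of a single response. To make it efficient and undetectable we use a \emph{comparator}, a randomized one-bit test that realizes the margin (Definition~\ref{def:comp}).

\begin{theorem*}[Informal; see Theorems~\ref{thm:undet} and~\ref{thm:boot}]
Assume PRCs for every constant substitution rate below $1/2$. An efficient comparator of constant advantage gives an undetectable robust watermark for responses in which a constant fraction of the passages offer a fork. The number of passages is the block length of the PRC.

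Moreover, if forks are efficiently recognizable, such a comparator can be extracted non-uniformly from any efficient watermark that achieves a constant detection advantage with a constant number of forks.
\end{theorem*}

\begin{corollary*}[Informal; see Corollary~\ref{cor:sub}]
Assuming subexponential LPN, there is an undetectable watermark robust to a $1/2-\epsilon$ rate of random substitutions whenever resampling a passage changes, on average, a constant fraction of its tokens. The number of passages is a fixed polynomial in the security parameter, however long the passages are.
\end{corollary*}

One bit of entropy per passage can meet this condition, so the entropy per token can be an arbitrarily small inverse polynomial.

Practical schemes often defend against paraphrasing with a locality-sensitive hash (LSH) \cite{H24}. Our last theorem shows that an LSH must exist whenever low-entropy watermarking is possible.

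\begin{theorem*}[Informal; see Theorem~\ref{thm:lsh}]
Suppose that a watermark with $n$ forks and false-positive rate $\alpha\le 1/8$ survives moving each passage by distance $r$ in some metric. Then there is a (possibly inefficient) LSH that separates forks and tolerates distance $\Omega(r\log(1/\alpha)/n)$.
\end{theorem*}

Figure~\ref{fig:results} lists examples. Its last row combines two attacks. Each alone has constant margin, but together they force the entropy to grow polynomially with the passage length.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Attack on a passage of $w$ tokens} & \textbf{Forks} & \textbf{Entropy $/\log(1/\alpha)$}\\
\hline\hline
arbitrary & arbitrary & $\Theta(\gamma^{-2})$\\
\hline
$\epsilon w$ substitutions & differ in $\delta w$ tokens, $\delta>2\epsilon$ & $\Theta(1)$\\
\hline
one of at most $s$ rewritings & have no common rewriting & $O(s)$, sometimes tight\\
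\hline
reorder sentences, alter $\epsilon$ of each & have no similar sentences & $w^{\Omega(\epsilon)}$\\
\hline
\end{tabular}
\caption{The general bound and three instances (Section~\ref{sec:examples}). Here $\epsilon,\delta$ are constants. In the last row $\epsilon<1/8$ and sentences have $\Theta(\log w)$ tokens.}
\label{fig:results}
\end{figure}

\paragraph{Scope.}
The characterization concerns one-bit choices and worst-case rewriting. We do not claim it for a fixed random channel, or for passages with many bits of entropy. The lower bound also applies to any larger attack class, including one that moves passage boundaries. The constructions need the boundaries, so they do not settle the question of \cite{MMP26} about random deletions. As in that paper, the attacker sees one response and does not see the key.

\subsection{Technical Overview}

\paragraph{From a margin to a watermark (warm-up).}
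For each passage the key contains a Gaussian vector $G$ and a sign. The watermarker samples two candidates. If they form a fork, it takes the normal $v$ of the separating hyperplane and selects a candidate by comparing the sign of $\ip{G}{v}$ with the sign in the key. The detector does not know $v$, but it can compute the sign of $\ip{G}{\psi(y)}$ for the passage $y$ that it receives. This has correlation $\Omega(\gamma)$ with the sign in the key. Taking the signs from a PRC codeword makes the scheme undetectable.

\paragraph{The difficulty in the lower bound.}
A general watermarker need not treat passages separately. Its choice at the first fork may depend on all later forks, and may help the detector to read them. A hybrid argument that isolates one passage has to guess the other choices, and loses a factor exponential in $n$.

We use a functional inequality instead. A \emph{scenario} consists of a fork and distributions $P_0,P_1$ over the rewritings of its two members. We look for a random scenario and a reference distribution $\pi$ such that
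\[
\E\Big[\max_{b\in\{0,1\}}\big(\E_{P_b}f\big)^2\Big]\le(1+\xi)^2\,\E_\pi f^2
\qquad\text{for all }f\ge0.
\]
The maximum represents the watermarker's choice. This inequality tensorizes even when all $n$ choices are made together. Applied to the detector, it gives $n=\Omega(\log(1/\alpha)/\xi)$.

\paragraph{Gaining a square root from curvature.}
If no such inequality holds, duality produces a feature map that separates every fork. Its evident margin is only of order $\xi$, which would give a lower bound of order $1/\gamma$. But duality gives more: the rewritings of the two members lie in two disjoint Euclidean \emph{balls} of bounded radius. A point of either ball at displacement $z$ from the gap is at distance $\Omega(\xi+\|z\|^2)$ from the separating hyperplane. If $e$ is the unit normal of that hyperplane, the function
\[
z\ \longmapsto\ \sqrt{\xi}\;\frac{\ip{e}{z}}{2\xi+\|z\|^2}
\]
therefore separates the balls by $\Omega(\sqrt\xi)$. We realize this function, wherever the gap lies, as a linear functional of bounded norm in a single new feature space. Hence $\gamma=\Omega(\sqrt\xi)$, which matches the construction.

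\subsection{Comparison with Related Work}

The two-sample rule comes from \cite{MMP26} and is related to tournament sampling \cite{D24}. Selection among multi-token candidates appears in \cite{BW24}, and hashing sentences with an LSH in \cite{H24}. The use of a PRC with a one-time pad is from \cite{CG24}. Our constructions combine these ideas with hyperplane rounding \cite{Cha02}. The main new contribution is the matching converse.

Zhang et al.\ \cite{ZEF24} remove watermarks with a random walk, given quality and perturbation oracles and a mixing assumption. Francati et al.\ \cite{FGP25} determine the largest tolerable rate of independent symbol corruption. These works identify attacks that cannot be survived. Theorem~\ref{thm:main} also gives the entropy cost of attacks that can.

In information theory, watermarking is modeled as coding with side information at the encoder \cite{GP80,MO03}. The resulting capacity formulas optimize a difference of mutual informations over auxiliary variables. Our bound is geometric, and shows that in our setting advance knowledge of the side information is worth only a constant factor. Proving converses by tensorizing functional inequalities is an established method; see \cite{LHV20}.

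Our margin is the usual margin of a partial sign matrix \cite{LS09}. The feature map in Claim~\ref{clm:amplify} uses random Fourier features \cite{RR07}. Theorem~\ref{thm:boot} follows the minimax proof of the hard-core lemma \cite{Imp95}. Theorem~\ref{thm:lsh} uses the duality between embeddings and Poincar\'e inequalities, which \cite{AKR18} use to derive embeddings from sketches. The reordering example uses the quotients of the cube studied by Khot and Naor \cite{KN06}.

\section{Definitions}

We write $\lambda$ for the security parameter, and allow distinguishers to be non-uniform. Norms are Euclidean unless marked otherwise.

\subsection{Attacks, Forks and Margins}

Fix a finite set $\Sigma$ of passages and a finite set $Y$ of received passages. For text, $\Sigma=\V^w$ for a vocabulary $\V$. An \textbf{attack class} $A$ assigns a nonempty set $A(x)\subseteq Y$ to each $x\in\Sigma$. A \textbf{fork relation} is a nonempty, symmetric, irreflexive relation $F\subseteq\Sigma\times\Sigma$.

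A \textbf{channel} is a randomized map from responses $(x_1,\dots,x_n)\in\Sigma^n$ to $(y_1,\dots,y_n)\in Y^n$. It may be inefficient and may depend on the model and the prompt, but not on the key. It is an \textbf{$A$-channel} if it always has $y_i\in A(x_i)$ for every $i$.

\begin{definition}\label{def:margin}
The \textbf{margin} $\gamma(A,F)$ is the largest $\gamma$ for which a real Hilbert space contains vectors $\psi(y)$ for $y\in Y$ and $v(x,x')=-v(x',x)$ for $(x,x')\in F$, all of norm at most $1$, such that
\[
\ip{v(x,x')}{\psi(y)}\ge\gamma\qquad\text{for all }(x,x')\in F\text{ and }y\in A(x).
\]
\end{definition}

This is a semidefinite program in the Gram matrix of finitely many vectors. Its optimum lies in $[0,1]$ and is attained in finite dimension.

\begin{definition}\label{def:comp}
A \textbf{comparator} is a distribution over pairs of functions $g:Y\to\{\pm1\}$ and $a:\Sigma\times\Sigma\to\{-1,0,1\}$, where $a$ is antisymmetric and vanishes outside $F$. Put $K(x,x',y)=\E[a(x,x')g(y)]$. The comparator has \textbf{advantage} $\eta$ if
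\[
K(x,x',y)+K(x',x,y')\ge2\eta\qquad\text{for all }(x,x')\in F,\ y\in A(x),\ y'\in A(x').
\]
It is \textbf{efficient} if $(a,g)$ can be sampled and evaluated in time polynomial in $\lambda$.
\end{definition}

Any random hash $g:\Sigma\to\{\pm1\}$ gives a comparator when $Y=\Sigma$: take $a(x,x')=(g(x)-g(x'))/2$ on forks. With $\kappa(x,y)=\Pr[g(x)\ne g(y)]$, the triangle inequality for $\kappa$ shows that on forks
\begin{equation}\label{eq:hash}
K(x,x',y)=\kappa(x',y)-\kappa(x,y)\ge\kappa(x,x')-2\kappa(x,y).
\end{equation}

\subsection{Generative Models and Watermarking}

Given a prompt and passages $x_1,\dots,x_{i-1}$, a \textbf{model} specifies the distribution $D_i$ of the next passage. In computational statements we assume that $D_i$ is efficiently samplable. Passage $i$ of a response is \textbf{open} if
\[
\Pr_{x'\sim D_i}[(x_i,x')\in F]\ge1/2.
\]
When passages are tokens and all distinct pairs are forks, this says that $x_i$ has at least one bit of empirical entropy, which is the condition used in \cite{MMP26}.

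A \textbf{watermarking scheme} is a triple $(\Gen,\Watermark,\Detect)$. The key $\sk\leftarrow\Gen$ is independent of the prompt. $\Watermark_\sk$ maps a prompt to a response, and $\Detect_\sk$ accepts or rejects an element of $Y^n$. The scheme has \textbf{false-positive rate} $\alpha$ if every fixed element of $Y^n$ is accepted with probability at most $\alpha$. It is \textbf{sound} if $\alpha$ is negligible. It is \textbf{distortion-free} if one response under a random key has exactly the model's distribution. It is \textbf{undetectable} if no efficient algorithm, querying adaptively chosen prompts, distinguishes $\Watermark_\sk$ from the model with non-negligible advantage.

\begin{definition}
A scheme is \textbf{$(\delta,\rho)$-robust with error $\zeta$} if, for every prompt and channel, the following event has probability at most $\zeta$: at least $\delta n$ passages are open, $y_i\in A(x_i)$ for all but at most $\rho n$ indices $i$, and $\Detect$ rejects.
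\end{definition}

The lower bound needs only one model. In the \textbf{fork model}, the prompt lists $n$ forks, and the response consists of an independent uniform member of each. It has exactly $n$ bits of entropy, and every passage is open.

\begin{definition}
An \textbf{$(n,\alpha,\beta)$-scheme} is a scheme for the fork model, of unrestricted complexity, that always outputs one member of each listed fork, has false-positive rate $\alpha$, and is detected with probability at least $\beta$ for every prompt and every $A$-channel. Let $n^*(\alpha)$ be the least $n$ for which an $(n,\alpha,1/2)$-scheme exists.
\end{definition}

A distortion-free scheme departs from the listed forks with probability zero, and an undetectable one with negligible probability. Bounds on $(n,\alpha,\beta)$-schemes therefore apply to both, up to a negligible change in $\beta$.

\subsection{Pseudorandom Error-Correcting Codes}

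A zero-bit binary \textbf{PRC} of block length $n(\lambda)$ consists of efficient algorithms that generate a key, produce a random codeword in $\{\pm1\}^n$, and accept or reject a word. Polynomially many codewords must be computationally indistinguishable from independent uniform words. Any fixed word must be accepted with negligible probability. The PRC \textbf{tolerates rate $p$} if a codeword is accepted, except with negligible probability, after any key-independent channel that flips at most $pn$ coordinates.

We use the following result \cite[Theorems 1 and 2]{CG24}. If LPN in dimension $k$ is hard for time $2^{O(\sqrt k)}$, or more generally under Assumption~1 of that paper, then for every constant $p<1/2$ there is a PRC that tolerates rate $p$.

\section{Protocol and Results}

We now state the results formally, beginning with the characterization.

\begin{theorem}\label{thm:main}
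Let $A$ be any attack class, $F$ any fork relation, and $\gamma=\gamma(A,F)$.
\begin{enumerate}
\item[(a)] Every $(n,\alpha,\beta)$-scheme satisfies $\beta^2\le\alpha\, e^{8\pi\gamma^2n}$.
\item[(b)] Let $\gamma>0$, $\delta\in(0,1]$ and $\zeta=e^{-\gamma^2\delta^2n/2048}$. There is a scheme that uses the model only through sampling and, for every model, is distortion-free, has false-positive rate $\zeta$, and is $(\delta,\gamma\delta/16)$-robust with error $2\zeta$.
\end{enumerate}
Consequently, for $0<\alpha\le1/8$,
\[
\frac{\ln(1/(4\alpha))}{8\pi\gamma^2}\ \le\ n^*(\alpha)\ \le\ \Big\lceil\frac{2048\ln(1/\alpha)}{\gamma^2}\Big\rceil,
\]
where $n^*(\alpha)=\infty$ if $\gamma=0$.
\end{theorem}

In the computational statements, $\Sigma,Y,A$ and $F$ depend on $\lambda$, and passages have descriptions of polynomial length.

\begin{theorem}\label{thm:undet}
Let $\eta,\delta\in(0,1]$ be constants. Suppose that there are an efficient comparator of advantage $\eta$ and a PRC of block length $n=\lambda^{\Theta(1)}$ that tolerates rate $1/2-\eta\delta/32$. Then there is an efficient scheme for responses of $n$ passages that, for every model, is sound, undetectable and $(\delta,\eta\delta/8)$-robust with negligible error.
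\end{theorem}

For substitutions, the same protocol tolerates errors distributed arbitrarily among the passages. Let $d_H$ be relative Hamming distance on $\V^w$. Define the \textbf{spread} of a response to be $\frac1n\sum_i\E_{x'\sim D_i}\,d_H(x_i,x')$.

\begin{corollary}\label{cor:sub}
Under Assumption~1 of \cite{CG24}, for all constants $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$ there is a polynomial $n(\lambda)$ with the following property. For every polynomial $w(\lambda)$ and vocabulary of polynomial size, there is an efficient, sound and undetectable scheme for responses of $nw$ tokens. The probability that a response has spread at least $\delta$ and is rejected is negligible, for every channel that either
\begin{enumerate}
\item[(i)] substitutes at most a $\delta/2-\epsilon$ fraction of the tokens, or
\item[(ii)] selects each token independently with probability $1/2-\epsilon$ and replaces the selected tokens arbitrarily.
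\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main}(a) extracts a margin from a watermark without regard to efficiency. For a constant number of forks, efficiency can be preserved.

\begin{theorem}\label{thm:boot}
Let $k$ and $\epsilon>0$ be constants. Suppose that polynomial-size circuits decide $F$ and implement a $(k,\alpha,\alpha+\epsilon)$-scheme. Then polynomial-size circuits sample and evaluate a comparator of advantage $\epsilon/(k2^k)$. Under Assumption~1 of \cite{CG24}, the conclusion of Theorem~\ref{thm:undet} then holds with non-uniform algorithms.
\end{theorem}

Finally, we consider attacks that are bounded in a metric.

\begin{theorem}\label{thm:lsh}
Let $d$ be a metric on $\Sigma=Y$, and let $A(x)=\{y:d(x,y)\le r\}$. Suppose that an $(n,\alpha,1/2)$-scheme exists with $0<\alpha\le1/8$, and put $t=\lceil800\pi n/\ln(1/(4\alpha))\rceil$. Then there is a random function $g:\Sigma\to\{\pm1\}$ such that
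\[
\Pr[g(x)\ne g(y)]\le\tfrac1{10}\ \text{ if }d(x,y)\le r/t,
\qquad
\Pr[g(x)\ne g(x')]\ge\tfrac25\ \text{ if }(x,x')\in F.
\]
\end{theorem}

By \eqref{eq:hash}, such a hash is in turn a comparator of advantage $1/5$ against attacks of radius $r/t$.

All of our constructions use the protocol in Figure~\ref{fig:protocol}. Its parameters are a comparator, a number $\tau\in(0,1]$ and a code of length $n$. In the \textbf{statistical mode}, the only codeword is $(1,\dots,1)$, and the decoder accepts a word if its coordinates sum to at least $\tau n/2$. In the \textbf{PRC mode}, the code is a PRC that tolerates rate $1/2-\tau/4$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$\Gen$: Sample a key for the code, a uniform pad $o\in\{\pm1\}^n$, and independent pairs $(a_1,g_1),\dots,(a_n,g_n)$ from the comparator.

\medskip
$\Watermark$: Sample a fresh codeword $c$ and set $\sigma_i=o_ic_i$. For $i=1,\dots,n$:
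\begin{enumerate}
\item Sample two independent candidates from $D_i$.
\item If $a_i$ is nonzero on this pair, name the candidates $x_i,x_i'$ so that $a_i(x_i,x_i')=\sigma_i$. Otherwise name them in a uniformly random order.
\item Output $x_i$ and discard $x_i'$.
\end{enumerate}

$\Detect(y_1,\dots,y_n)$: Accept if the decoder accepts $(o_1g_1(y_1),\dots,o_ng_n(y_n))$.
\end{minipage}}
\caption{Watermarking with a comparator.}
\label{fig:protocol}
\end{figure}

\section{Proof}

We first analyze the protocol. We then prove the lower bound and the two extraction theorems, and finish with the examples.

\subsection{Undetectability and Soundness}

\begin{claim}\label{clm:law}
Fix the pairs $(a_i,g_i)$ and let $\sigma$ be uniform. Then the joint distribution of $(x,x',\sigma)$ is
\begin{equation}\label{eq:law}
\prod_{i=1}^nD_i(x_i)\,D_i(x_i')\,\frac{1+\sigma_ia_i(x_i,x_i')}{2},
\end{equation}
where $D_i$ is determined by the prompt and $x_1,\dots,x_{i-1}$.
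\end{claim}

\begin{proof}
Condition on the earlier rounds. If $x_i\ne x_i'$, this unordered pair is drawn with probability $2D_i(x_i)D_i(x_i')$. The sign $\sigma_i$ has probability $1/2$, and $x_i$ is then selected with probability $(1+\sigma_ia_i(x_i,x_i'))/2$. If $x_i=x_i'$, the probability is $D_i(x_i)^2/2$, which agrees with the formula because $a_i(x_i,x_i)=0$.
\end{proof}

\begin{claim}\label{clm:secure}
In the statistical mode, the scheme is distortion-free and has false-positive rate $e^{-\tau^2n/8}$. In the PRC mode with an efficient comparator, it is sound and undetectable.
\end{claim}

\begin{proof}
For one response, the pad makes $\sigma$ uniform. Summing \eqref{eq:law} over $\sigma$ and $x'$ leaves $\prod_iD_i(x_i)$, so the scheme is distortion-free.

In the PRC mode, replace all codewords by independent uniform words. This change is computationally indistinguishable, since a reduction can sample the rest of the key and run the protocol. Each query now has a fresh uniform $\sigma$. By the same summation, each response has the model's distribution given the key and the earlier responses.

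For a fixed $y$, the pad makes the decoder's input uniform and independent of the code's key. The false-positive bounds follow from Hoeffding's inequality and from the soundness of the PRC, respectively.
\end{proof}

\subsection{Robustness}

For a response $x$ and a channel output $y$, define $\mu_i=\E_{x'\sim D_i}K(x_i,x',y_i)$.

\begin{claim}\label{clm:detect}
For every channel, the probability that $\sum_i\mu_i\ge\tau n$ and $\Detect$ rejects is at most $e^{-\tau^2n/8}$, plus a negligible term in the PRC mode.
\end{claim}

\begin{proof}
Put $Z_i=\sigma_ig_i(y_i)$, so that the decoder receives $(c_iZ_i)_i$. By \eqref{eq:law}, conditioned on $x$ the tuples $(a_i,g_i,x_i',\sigma_i)$ are independent for different $i$. Within each tuple, $(a_i,g_i)$ has its original distribution, $x_i'$ is an independent sample from $D_i$, and $\sigma_i$ has conditional mean $a_i(x_i,x_i')$. Conditioning also on $y$ changes nothing, because the channel sees only $x$. Given $(x,y)$, the signs $Z_i$ are therefore independent with means $\mu_i$. By Hoeffding's inequality,
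\[
\Pr\Big[\sum_i\mu_i\ge\tau n\ \text{ and }\ \sum_iZ_i<\tau n/2\Big]\le e^{-\tau^2n/8}.
\]
This finishes the statistical mode.

In the PRC mode, the pad makes $\sigma$, and hence $Z$, independent of the PRC key and of $c$. If $\sum_iZ_i\ge\tau n/2$, then $Z$ has at most $(1/2-\tau/4)n$ negative entries. Consider the channel that samples $Z$, multiplies by it in this case, and otherwise does nothing. The PRC tolerates this channel, which proves the claim.
\end{proof}

\begin{claim}\label{clm:robust}
If the comparator has advantage $\eta$ and $\tau=\eta\delta/8$, then the scheme is $(\delta,\tau)$-robust with error $2e^{-\tau^2n/8}$, plus a negligible term in the PRC mode.
\end{claim}

\begin{proof}
Let $L(x,x')=\min_{y\in A(x)}K(x,x',y)$ and $\theta(x,x')=(L(x,x')-L(x',x))/2$. Both vanish outside $F$. By the definition of advantage, $L\ge\theta+\eta\mathbf 1_F$.

Put $\theta_i=\E_{x'\sim D_i}\theta(x_i,x')$. Since $\theta$ is antisymmetric and $x$ has the model's distribution, the $\theta_i$ are martingale differences in $[-1,1]$. By Azuma's inequality, $\sum_i\theta_i\ge-\tau n$ except with probability $e^{-\tau^2n/2}$.

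If $y_i\in A(x_i)$, then $\mu_i\ge\E_{x'\sim D_i}L(x_i,x')$. For other $i$, this inequality fails by at most $2$. Suppose that at least $\delta n$ passages are open, at most $\tau n$ have $y_i\notin A(x_i)$, and $\sum_i\theta_i\ge-\tau n$. Then
\[
\sum_i\mu_i\ge-\tau n+\eta\delta n/2-2\tau n=\tau n.
\]
Now apply Claim~\ref{clm:detect}.
\end{proof}

Claims~\ref{clm:secure} and~\ref{clm:robust} prove Theorem~\ref{thm:undet}. Together with the next claim, they prove Theorem~\ref{thm:main}(b), with $\tau=\gamma\delta/16$.

\begin{claim}
There is a comparator of advantage $\gamma(A,F)/2$.
\end{claim}

\begin{proof}
Take optimal vectors in Definition~\ref{def:margin}. Extend them to unit vectors, using a new coordinate for each $y$ and for each unordered fork and keeping $v$ antisymmetric. For a standard Gaussian vector $G$, let $g(y)=\operatorname{sign}\ip{G}{\psi(y)}$, and on forks let $a(x,x')=\operatorname{sign}\ip{G}{v(x,x')}$. For a fork and $y\in A(x)$,
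\[
K(x,x',y)=\tfrac2\pi\arcsin\ip{v(x,x')}{\psi(y)}\ge2\gamma/\pi\ge\gamma/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Let all distinct pairs be forks. Let $g$ apply a uniformly random function $\V\to\{\pm1\}$ to the token at a uniformly random position of the passage. Then $\kappa=d_H/2$ in \eqref{eq:hash}, which also holds for $x=x'$. Use the PRC mode with $\tau=\epsilon\delta/2$; the PRC does not depend on $w$. By Claims~\ref{clm:secure} and~\ref{clm:detect}, it suffices to show that, given a response of spread at least $\delta$, we have $\sum_i\mu_i\ge\tau n$ except with negligible probability.

In case (i), \eqref{eq:hash} gives $\sum_i\mu_i\ge\delta n/2-(\delta/2-\epsilon)n\ge\tau n$.

In case (ii), let $q_{ij}$ be the probability that a sample from $D_i$ differs from $x_i$ at position $j$. Let $B_{ij}$ indicate that the channel selects this position. The equality in \eqref{eq:hash}, read one position at a time, gives
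\[
\sum_i\mu_i\ge\frac1{2w}\sum_{i,j}q_{ij}(1-2B_{ij}).
\]
The right side has mean at least $\epsilon\delta n$. By Hoeffding's inequality, it is below $\tau n$ with probability at most $e^{-\epsilon^2\delta^2nw/2}$.
\end{proof}

\subsection{The Lower Bound}

A \textbf{scenario} $s$ consists of a fork $(x_0,x_1)$ and distributions $P_0$ on $A(x_0)$ and $P_1$ on $A(x_1)$. For $f:Y\to\R_{\ge0}$ define
\[
M_sf=\max\{\E_{P_0}f,\ \E_{P_1}f\}.
\]
Call $\xi_0>0$ \textbf{admissible} if there are a finitely supported distribution $\nu$ on scenarios and a distribution $Q$ on $Y$ such that
\begin{equation}\label{eq:one}
\E_{s\sim\nu}(M_sf)^2\le(1+\xi_0)^2\,\E_Qf^2\qquad\text{for all }f:Y\to\R_{\ge0}.
\end{equation}
We show that an admissible number bounds every scheme, and then that every $\xi_0>4\pi\gamma^2$ is admissible.

\subsubsection{From One Passage to Many}

\begin{claim}\label{clm:tensor}
If $\xi_0$ is admissible, every $(n,\alpha,\beta)$-scheme has $\beta^2\le\alpha(1+\xi_0)^{2n}$.
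\end{claim}

\begin{proof}
Let $\mathbf s=(s_1,\dots,s_n)$ be a list of scenarios, where $s_i$ has distributions $P_{i,0},P_{i,1}$. For $f:Y^n\to\R_{\ge0}$ put
\[
M_{\mathbf s}f=\max_{b\in\{0,1\}^n}\ \E_{P_{1,b_1}\otimes\dots\otimes P_{n,b_n}}f.
\]
We prove by induction on $n$ that
\begin{equation}\label{eq:many}
\E_{\mathbf s\sim\nu^n}(M_{\mathbf s}f)^2\le(1+\xi_0)^{2n}\,\E_{Q^n}f^2.
\end{equation}
The case $n=1$ is \eqref{eq:one}. For the step, fix $\mathbf s'=(s_2,\dots,s_n)$ and let $h(y_1)=M_{\mathbf s'}f(y_1,\cdot)$. Moving the maximum over $b_2,\dots,b_n$ inside the expectation over $y_1$ can only increase the value, so $M_{\mathbf s}f\le M_{s_1}h$. By \eqref{eq:one},
\[
\E_{s_1}(M_{\mathbf s}f)^2\le(1+\xi_0)^2\,\E_{y_1\sim Q}\big(M_{\mathbf s'}f(y_1,\cdot)\big)^2.
\]
Average over $\mathbf s'$ and apply the induction hypothesis for each $y_1$. This proves \eqref{eq:many}.

Now draw $\mathbf s\sim\nu^n$ independently of the key. Use its forks as the prompt, and attack by replacing member $b$ of fork $i$ with an independent sample from $P_{i,b}$. Let $f_\sk(y)\in[0,1]$ be the probability that $\Detect_\sk$ accepts $y$. Given $\sk$ and $\mathbf s$, whatever the watermarker selects is accepted with probability at most $M_{\mathbf s}f_\sk$. By Cauchy--Schwarz, \eqref{eq:many} and $f_\sk^2\le f_\sk$,
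\[
\beta^2\le\E_\sk\E_{\mathbf s}(M_{\mathbf s}f_\sk)^2\le(1+\xi_0)^{2n}\,\E_{y\sim Q^n}\E_\sk f_\sk(y)\le(1+\xi_0)^{2n}\alpha.\qedhere
\]
\end{proof}

\subsubsection{Extracting the Margin}

Suppose that $\xi_0$ is not admissible, and fix any $\xi\in(0,\xi_0)$.

\begin{claim}\label{clm:dual}
There is a map $\chi$ from $Y$ to the unit sphere of some $\R^k$ such that, for every scenario, the means $m_b=\E_{P_b}\chi$ satisfy
\begin{equation}\label{eq:means}
\|m_0+m_1\|+\|m_0-m_1\|\ge2+2\xi.
\end{equation}
\end{claim}

\begin{proof}
Choose a finite set $S$ of scenarios such that every scenario has a neighbor in $S$ with the same fork and with $\|P_0-P_0'\|_1+\|P_1-P_1'\|_1\le\xi_0-\xi$. Consider the zero-sum game in which the minimizer picks $(s,y)\in S\times Y$, the maximizer picks $f\in[0,1]^Y$, and the payoff is
\[
(M_sf)^2-(1+\xi_0)^2f(y)^2.
\]
The maximizer's payoff vectors form a compact subset of $\R^{S\times Y}$. So the minimax theorem applies, and finite mixtures suffice.

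Every mixed strategy of the minimizer has marginals $\nu,Q$ that violate \eqref{eq:one}. Hence the value of the game is positive. Take an optimal mixture for the maximizer, and multiply each of its functions by the square root of its weight. This gives $f_1,\dots,f_{k-1}\ge0$ with
\[
\sum_j(M_sf_j)^2>(1+\xi_0)^2\sum_jf_j(y)^2\qquad\text{for all }s\in S,\ y\in Y.
\]
Rescale so that $\max_y\sum_jf_j(y)^2=1$. Add a last function $f_k\ge0$ that makes $\chi(y)=(f_1(y),\dots,f_k(y))$ a unit vector for every $y$.

For $s\in S$, the coordinatewise maximum of $m_0$ and $m_1$ is $(M_sf_j)_j$, which has norm greater than $1+\xi_0$. Apply $2\max\{p,q\}=(p+q)+|p-q|$ in each coordinate, followed by the triangle inequality. This shows that the left side of \eqref{eq:means} exceeds $2+2\xi_0$ on $S$. Passing from a scenario to its neighbor in $S$ changes that side by at most $2(\xi_0-\xi)$.
\end{proof}

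\begin{claim}\label{clm:balls}
For every fork $(x_0,x_1)$ there are a point $p\in\R^k$ and a unit vector $e$ such that, for $b\in\{0,1\}$ and $y\in A(x_b)$, the vector $z=\chi(y)-p$ satisfies
\[
(-1)^b\ip{e}{z}\ge\frac{2\xi+\|z\|^2}{4}.
\]
\end{claim}

\begin{proof}
The left side of \eqref{eq:means} is the maximum of $\ip{\phi}{m_0+m_1}+\ip{u}{m_0-m_1}$ over $\|\phi\|,\|u\|\le1$. This expression is bilinear in $(\phi,u)$ and $(P_0,P_1)$, which range over compact convex sets. By the minimax theorem, one pair $(\phi,u)$ works for all $(P_0,P_1)$. With $q_0=\phi+u$ and $q_1=\phi-u$, we obtain
\[
\ip{q_0}{\chi(y_0)}+\ip{q_1}{\chi(y_1)}\ge2+2\xi\qquad\text{for all }y_0\in A(x_0),\ y_1\in A(x_1).
\]
Let $r_b=\max_{y\in A(x_b)}\|\chi(y)-q_b\|$. Expanding the squares gives
\[
r_0^2+r_1^2\le2-2(2+2\xi)+2\|\phi\|^2+2\|u\|^2\le2\|u\|^2-4\xi.
\]
In particular $\|u\|\ge\|u\|^2\ge2\xi$. Also, since $\|u\|\le1$,
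\[
(r_0+r_1)^2\le4\|u\|^2-8\xi\le(2\|u\|-2\xi)^2.
\]
So we can choose $R_b\ge r_b+\xi$ with $R_0+R_1=2\|u\|\le2$. Let $e=u/\|u\|$ and $p=q_0-R_0e=q_1+R_1e$.

For $y\in A(x_b)$ we have $\|z-(-1)^bR_be\|\le R_b-\xi$. Squaring and using $R_b\ge\xi$,
\[
2R_b(-1)^b\ip{e}{z}\ge\|z\|^2+\xi(2R_b-\xi)\ge\|z\|^2+\xi R_b.
\]
Divide by $2R_b$ and use $R_b\le2$.
\end{proof}

The point $p$ depends on the fork, which the detector does not know. The next construction gets around this because its feature map does not depend on $p$.

\begin{claim}\label{clm:amplify}
$\gamma(A,F)\ge\sqrt{\xi/(4\pi)}$.
\end{claim}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^k$. Let $T>0$ be independent of $G$, with density $\sqrt{2\xi/(\pi t)}\exp(-2\xi t)$, and put $\omega=\sqrt{2T}\,G$. We work in the Hilbert space of square-integrable $\R^2$-valued functions of $(G,T)$. Define
\[
\psi(y)=\big(\sin\ip{\omega}{\chi(y)},\ \cos\ip{\omega}{\chi(y)}\big).
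\]
Fix one orientation $(x_0,x_1)$ of each fork, take $p$ and $e$ from Claim~\ref{clm:balls}, and define
\[
v(x_0,x_1)=-v(x_1,x_0)=\ip{G}{e}\,\big(\cos\ip{\omega}{p},\ -\sin\ip{\omega}{p}\big).
\]
All of these vectors have norm $1$. Write $z=\chi(y)-p$. By Gaussian integration by parts,
\begin{align*}
\ip{v(x_0,x_1)}{\psi(y)}
&=\E\big[\ip{G}{e}\sin\big(\sqrt{2T}\ip{G}{z}\big)\big]
=\ip{e}{z}\;\E\big[\sqrt{2T}\exp(-T\|z\|^2)\big]\\
&=\ip{e}{z}\sqrt{\frac{4\xi}{\pi}}\int_0^\infty\exp\big(-t(2\xi+\|z\|^2)\big)\,dt
=\sqrt{\frac{4\xi}{\pi}}\;\frac{\ip{e}{z}}{2\xi+\|z\|^2}.
\end{align*}
By Claim~\ref{clm:balls}, this is at least $\sqrt{\xi/(4\pi)}$ on $A(x_0)$ and at most $-\sqrt{\xi/(4\pi)}$ on $A(x_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Letting $\xi$ increase to $\xi_0$ in Claim~\ref{clm:amplify}, we see that every inadmissible $\xi_0$ is at most $4\pi\gamma^2$. So Claim~\ref{clm:tensor} applies to every $\xi_0>4\pi\gamma^2$. In the limit,
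\[
\beta^2\le\alpha(1+4\pi\gamma^2)^{2n}\le\alpha\,e^{8\pi\gamma^2n}.\qedhere
\]
\end{proof}

The bounds on $n^*(\alpha)$ follow by taking $\beta=1/2$ in part (a) and $\delta=1$ in part (b).

\subsection{Extracting an Efficient Comparator}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Orient each fork lexicographically. It suffices to define $a$ on oriented forks, since a circuit can then extend it antisymmetrically and by zero outside $F$. Consider a finite zero-sum game. The minimizer picks a quadruple $(x_0,x_1,y_0,y_1)$, consisting of an oriented fork and $y_b\in A(x_b)$. The maximizer picks circuits $(a,g)$ of size at most a sufficiently large fixed polynomial. The payoff is $\frac12a(x_0,x_1)(g(y_0)-g(y_1))$.

Fix a mixed strategy of the minimizer, and draw $k$ independent quadruples $(x_{j,0},x_{j,1},y_{j,0},y_{j,1})$ from it. Sample a key and the coins of the scheme. Let $b\in\{0,1\}^k$ be the watermarker's choices on these $k$ forks, and let $b'\in\{0,1\}^k$ be uniform. Viewing the detector as $\{0,1\}$-valued, put
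\[
H_i=\Detect_\sk(y_{1,b_1},\dots,y_{i,b_i},\,y_{i+1,b'_{i+1}},\dots,y_{k,b'_k}).
\]
Robustness gives $\E H_k\ge\alpha+\epsilon$. The input to $H_0$ is independent of the key, so $\E H_0\le\alpha$. Thus $\E[H_i-H_{i-1}]\ge\epsilon/k$ for some $i$.

Draw a uniform guess $\hat b\in\{0,1\}^{i-1}$, and define
\[
g(y)=2\,\Detect_\sk(y_{1,\hat b_1},\dots,y_{i-1,\hat b_{i-1}},\,y,\,y_{i+1,b'_{i+1}},\dots,y_{k,b'_k})-1.
\]
To compute $a(x_0,x_1)$, run the watermarker with $(x_0,x_1)$ as fork $i$. Output $(-1)^{b_i}$ if its first $i-1$ choices equal $\hat b$, and $0$ otherwise.

The guess is right with probability $2^{1-i}$, independently of the quadruples, the key, the coins and $b'$. In that case the payoff on quadruple $i$ is twice the average of $H_i-H_{i-1}$ over $b'_i$. So the expected payoff is at least $4\epsilon/(k2^k)$. Fix the best values of all random variables other than quadruple $i$, and hardwire them. The size of the resulting circuits is bounded independently of the minimizer's strategy.

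By the minimax theorem, some distribution over such circuits has advantage $4\epsilon/(k2^k)$. There are only $2^{\mathrm{poly}(\lambda)}$ quadruples. By Hoeffding's inequality and a union bound, the uniform distribution on some polynomial-size sample of the circuits has advantage at least $\epsilon/(k2^k)$.
\end{proof}

\subsection{Extracting a Locality-Sensitive Hash}

\begin{proof}[Proof of Theorem~\ref{thm:lsh}]
Theorem~\ref{thm:main}(a) gives $\gamma^2t\ge100$. Let $N=\{(y,y'):d(y,y')\le r/t\}$. We first find a map $\phi$ from $\Sigma$ to a Euclidean space such that
\begin{equation}\label{eq:threshold}
\|\phi(x)-\phi(x')\|\ge1\ \text{ on }F,\qquad\|\phi(y)-\phi(y')\|\le\tfrac1{10}\ \text{ on }N.
\end{equation}
Consider the game in which the minimizer picks $(x,x')\in F$ and $(y,y')\in N$, the maximizer picks $f\in[-1,1]^\Sigma$, and the payoff is $(f(x)-f(x'))^2-100(f(y)-f(y'))^2$. If its value is positive, use the functions of an optimal finite mixture as coordinates, weighted as in Claim~\ref{clm:dual}. After rescaling, this map satisfies \eqref{eq:threshold}.

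Otherwise there are symmetric distributions $\nu_F$ on $F$ and $\nu_N$ on $N$ with
\begin{equation}\label{eq:poincare}
\E_{\nu_F}(f(x)-f(x'))^2\le100\,\E_{\nu_N}(f(y)-f(y'))^2\qquad\text{for all }f:\Sigma\to\R.
\end{equation}
Let $Q$ be the average of their one-point marginals. On the support of $Q$, define a Markov chain $W$ that moves from $y$ to $y'\ne y$ with probability $\nu_N(y,y')/(4Q(y))$, and otherwise stays in place. It is reversible with respect to $Q$ and stays in place with probability at least $1/2$, so its eigenvalues lie in $[0,1]$. Moreover,
\[
\E_{\nu_N}(f(y)-f(y'))^2=8\,\ip{f}{(I-W)f}_Q.
\]
Apply \eqref{eq:poincare} to $W^tf$. Since $u^{2t}(1-u)\le1/(2t+1)$ for $u\in[0,1]$,
\[
\E_{\nu_F}\big(W^tf(x)-W^tf(x')\big)^2\le\frac{800}{2t+1}\,\E_Qf^2.
\]
Sum this over the coordinates of an optimal $\psi$ from Definition~\ref{def:margin}. A walk of $t$ steps from $x$ ends in $A(x)$, so $\|W^t\psi(x)-W^t\psi(x')\|\ge2\gamma$ on the support of $\nu_F$. We obtain $4\gamma^2\le800/(2t+1)$, contradicting $\gamma^2t\ge100$. Hence $\phi$ exists.

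Let $g$ be the sign of a centered Gaussian process on $\Sigma$ with covariance $\exp(-2\|\phi(x)-\phi(y)\|^2)$. Then
\[
\Pr[g(x)\ne g(y)]=\tfrac1\pi\arccos\exp\big(-2\|\phi(x)-\phi(y)\|^2\big).
\]
On $F$ this is at least $\frac1\pi\arccos(e^{-2})>\frac25$. On $N$ it is at most $\frac1\pi\arccos(e^{-1/50})<\frac1{10}$.
\end{proof}

\subsection{Examples}\label{sec:examples}

It remains to justify the last three rows of Figure~\ref{fig:results}.

\paragraph{Substitutions.}
Suppose that forks differ in at least $\delta w$ tokens and that the attack changes at most $\epsilon w$ tokens of each passage, where $\delta>2\epsilon$. By \eqref{eq:hash}, the hash in the proof of Corollary~\ref{cor:sub} has advantage $\delta/2-\epsilon$. Claims~\ref{clm:secure} and~\ref{clm:robust} give $n^*(\alpha)=O(\log(1/\alpha))$. The matching lower bound holds because $\gamma\le1$.

\paragraph{Few rewritings.}
Suppose that $|A(x)|\le s$ and that the two members of a fork have no common rewriting. Taking $\psi(y)=\mathbf 1_{\{y\}}$ and $v(x,x')=(\mathbf 1_{A(x)}-\mathbf 1_{A(x')})/\sqrt{2s}$ shows that $\gamma\ge1/\sqrt{2s}$.

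For a tight instance, let $|Y|=2s$, let passages be the $s$-element subsets of $Y$, let $A(x)=x$, and let forks be complementary pairs. For uniformly random signs $\varepsilon_y$ with sum zero,
\[
(2s\gamma)^2\le\E\Big\|\sum_y\varepsilon_y\psi(y)\Big\|^2\le\frac{(2s)^2}{2s-1},
\]
because distinct signs have correlation $-1/(2s-1)$. Here $n^*(\alpha)=\Theta(s\log(1/\alpha))$, although a detector that knew the prompt could read every choice without error.

\paragraph{Reordering combined with substitutions.}
Let $\ell$ be large. A passage is a list of $2^{\lfloor\ell/10\rfloor}$ sentences from $\{0,1\}^\ell$, so it has $w\le2^{\ell/5}$ tokens. Two passages form a fork if every sentence of one differs from every sentence of the other in at least $\ell/4$ positions. The attack may reorder the sentences and flip up to $\epsilon\ell$ bits in each, for a constant $\epsilon\in(0,1/8)$. Flips alone have constant margin, by the first example and Theorem~\ref{thm:main}. So does reordering alone: map each passage to a basis vector indexed by its multiset of sentences.

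\begin{claim}
For the combined attack, $\gamma\le3e^{-\epsilon\ell/100}$. Hence $n^*(\alpha)=\Omega(w^{\epsilon/10}\log(1/\alpha))$ for $\alpha\le 1/8$.
\end{claim}

\begin{proof}
Let $H_2$ denote binary entropy. Since $H_2(1/100)<1/10$, the Gilbert--Varshamov bound gives a linear code $C\subseteq\mathbb F_2^\ell$ of dimension $\lfloor\ell/10\rfloor$ whose dual has minimum distance at least $\ell/100$. Since $H_2(1/4)<9/10$, some vector $u$ is at distance at least $\ell/4$ from $C$. Let $x(z)$ be the sorted list of the coset $z+C$. Then $(x(z),x(z+u))$ is a fork for every $z$.

Take an optimal $\psi$, and put $\Phi(z)=\psi(x(z))$ and $m(z)=\E\,\Phi(z+B)$, where $B$ has independent Bernoulli$(\epsilon/2)$ entries. Except with probability $e^{-\epsilon\ell/6}$, the weight of $B$ is at most $\epsilon\ell$, and then $x(z+B)\in A(x(z))$. So $m(z)$ is within distance $2e^{-\epsilon\ell/6}$ of the convex hull of $\psi(A(x(z)))$. It follows that
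\[
2\gamma\le\|m(z)-m(z+u)\|+4e^{-\epsilon\ell/6}\qquad\text{for every }z.
\]
The Fourier transform of $\Phi$ is supported on $C^\perp$, and averaging over $B$ multiplies a coefficient of weight $j$ by $(1-\epsilon)^j$. By Parseval's identity, $\E_z\|m(z)-\E\Phi\|^2\le e^{-\epsilon\ell/50}$. Averaging the displayed inequality over $z$ gives $\gamma\le3e^{-\epsilon\ell/100}$. Theorem~\ref{thm:main} now gives the bound on $n^*(\alpha)$.
\end{proof}

\end{document}
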